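# Large gaps in noncolliding processes starting from an orthogonal symmetry undergo a third-order phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noncolliding Brownian motion of $N$ particles started from the Gaussian orthogonal ensemble is a Pfaffian process. At times $t=\tau/N$ it describes the transition from orthogonal to unitary statistics. We ask with which Dyson index it forms a large gap. We prove that, as $N\to\infty$, the logarithm of the probability that an interval of $S$ mean spacings at the center of the spectrum is empty is $-\beta(u)\pi^2S^2/16+O(1+S)$, uniformly in $\tau>0$. Here $u=2\sqrt2\,\tau/(\pi S)$, and $\beta(u)$ is an explicit function which increases from $1$ to $2$ and whose third derivative jumps at $u=1$. For fixed $\tau$, this adds a term of order $S^{4/3}$ to Dyson's expansion. The same function governs the gap at the origin for the noncolliding squared Bessel process of any fixed index $\nu>-1$, started from the Laguerre orthogonal ensemble with any fixed parameter $a>-1$.

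## 1 Introduction

The noncolliding Brownian motion (BM) and the noncolliding squared Bessel process of index $\nu>-1$ (BESQ$^{(\nu)}$) are the systems

$$dX_j=dB_j+\sum_{k\ne j}\frac{dt}{X_j-X_k},\qquad X_1<\dots<X_N, \tag{1.1}$$

$$dX_j=2\sqrt{X_j}\,dB_j+2(\nu+1)\,dt+\sum_{k\ne j}\frac{4X_j\,dt}{X_j-X_k},\qquad 0\le X_1<\dots<X_N, \tag{1.2}$$

where the $B_j$ are independent standard BMs. We write $\Xi(t)$ and $\Xi^{(\nu)}(t)$ for the respective configurations $\sum_j\delta_{X_j(t)}$. Let $h(\mathbf x)=\prod_{j<k}(x_k-x_j)$. The initial distributions with orthogonal symmetry have the densities

$$\mu_N(\mathbf x)\propto|h(\mathbf x)|\prod_je^{-x_j^2/2},\qquad \mu_N^{(a)}(\mathbf x)\propto|h(\mathbf x)|\prod_jx_j^ae^{-x_j/2},\quad a>-1. \tag{1.3}$$

These are the Gaussian orthogonal ensemble (GOE) and the Laguerre orthogonal ensemble. Other variances are obtained by scaling.

Katori [14] proved that (1.1) started from $\mu_N$, and (1.2) started from $\mu_N^{(a)}$ with $a\le\nu$, are Pfaffian processes. At a fixed time the first is the ensemble of Pandey and Mehta [18], which interpolates between the GOE and the Gaussian unitary ensemble. Its local statistics change at times $t=\tau/N$. The corresponding transitions at the hard edge were studied by Forrester, Nagao and Honner [8] and by Katori and Tanemura [16]. Recent work on the Pandey–Mehta ensemble treats counting fluctuations [4] and universality [6].

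In an ensemble with Dyson index $\beta$, the limiting probability $E_\beta(S)$ that a bulk interval of $S$ mean spacings is empty satisfies

$$\log E_\beta(S)=-\beta\frac{\pi^2S^2}{16}+(\beta-2)\frac{\pi S}{4}+O(\log S),\qquad S\to\infty. \tag{1.4}$$

This was predicted by Dyson [5] and proved for all $\beta>0$ by Valkó and Virág [25]. See [7] for the earlier work on $\beta=1,2,4$, and [20] for the hard edge. The coefficient of $S^2$ must therefore double in the course of the Pfaffian process, and it is natural to ask how it does so. Surmises based on small matrices suggest that in mixed ensembles the smaller index dominates large spacings [23]. We know of no earlier large-gap formula for the transition as $N\to\infty$.

The answer is given by the function

$$\beta(u)=\begin{cases}1+\dfrac98u^{2/3}-\dfrac{u^2}{4},&0\le u\le1,\\[2mm] 2-\dfrac1{8u^2},&u\ge1.\end{cases} \tag{1.5}$$

Let $E(\tau,S)$ be any limit point, as $N\to\infty$, of the probability that at time $\tau/N$ the interval of $S$ mean spacings centered at the origin is empty. We prove that

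$$\log E(\tau,S)=-\beta\Big(\frac{2\sqrt2\,\tau}{\pi S}\Big)\frac{\pi^2S^2}{16}+O(1+S), \tag{1.6}$$

uniformly in $\tau,S>0$. The function (1.5) increases from $1$ to $2$ and is $C^2$ on $(0,\infty)$, but $\beta'''(1-)=1/3$ and $\beta'''(1+)=3$. So the rate of a large gap has a third-order phase transition at $\tau=\pi S/(2\sqrt2)$, where the effective index is $15/8$. For fixed $\tau>0$ and $S\to\infty$, (1.6) reads

$$\log E(\tau,S)=-\frac{\pi^2S^2}{16}-\frac9{64}(\pi^2\tau)^{2/3}S^{4/3}+O(S). \tag{1.7}$$

The leading term keeps its orthogonal value at every finite $\tau$. The broken symmetry first appears at order $S^{4/3}$, which is absent from (1.4) for every $\beta$. We also prove the hard-edge analogue of (1.6) for all fixed $\nu,a>-1$. We do not determine the term of order $S$.

We do not analyze the Pfaffian kernels. Instead, we show that squaring the particle positions of (1.1), or superposing two independent copies of (1.2), produces two noncolliding BESQ systems which start interlaced and then move independently. Correlation inequalities reduce the gap probability of such a pair to one Toeplitz determinant.

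Section 2 states this reduction and the two theorems. Section 3 contains the proofs.

## 2 Preliminaries and Main Results

Let $\mathbb W_M=\{0\le x_1<\dots<x_M\}$. For a vector $\mathbf x$, put $\mathbf x_{\rm o}=(x_1,x_3,\dots)$ and $\mathbf x_{\rm e}=(x_2,x_4,\dots)$. Given $\nu,a,\nu',a'>-1$, choose $\mathbf x\in\mathbb W_M$ with density

$$\pi_M(\mathbf x)\propto h(\mathbf x_{\rm o})h(\mathbf x_{\rm e})\prod_{j\text{ odd}}x_j^{a}\prod_{j\text{ even}}x_j^{a'}\prod_je^{-x_j/2}. \tag{2.1}$$

Given $\mathbf x$, run a noncolliding BESQ$^{(\nu)}$ from $\mathbf x_{\rm o}$ and an independent noncolliding BESQ$^{(\nu')}$ from $\mathbf x_{\rm e}$. We call the sum of the two configurations the *paired process* with $M$ particles and parameters $(\nu,a;\nu',a')$. Particles in different groups may cross.

We call two processes equivalent if their finite-dimensional distributions agree.

**Lemma 2.1.**

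(i) *Let the noncolliding BM start from $\mu_N$. Then $\sum_j\delta_{X_j(t)^2}$, $t\ge0$, is equivalent to the paired process with $N$ particles and parameters $(-\frac12,-\frac12;\frac12,0)$.*

(ii) *Let $\nu,a>-1$. The sum of two independent copies of $\Xi^{(\nu)}$, each started from $\mu_N^{(a)}$, is equivalent to the paired process with $2N$ particles and parameters $(\nu,a;\nu,a)$.*

At $t=0$, part (i) is due to Bornemann and La Croix [2], and part (ii) is the superposition formula of Forrester and Rains [9], which goes back to Dyson [5] and Gunson [12]. The lemma shows that these decompositions survive the dynamics. Assiotis, O'Connell and Warren [1] relate the same static formulas to different dynamics, in which the two groups remain interlaced.

Let $Q_M(t,R)$ be the probability that the paired process has no particle in $[0,R]$ at time $t$. For $t,R>0$ set

$$q=\frac1{1+2t},\qquad s=qR,\qquad V(\theta)=\frac{s(1-q^2)}{1-2q\cos\theta+q^2},\qquad T_n=e^{-ns}D_n(e^{-V}), \tag{2.2}$$

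where $D_n(w)=\det\big[\int_0^{2\pi}w(\theta)e^{-i(j-k)\theta}\frac{d\theta}{2\pi}\big]_{j,k=0}^{n-1}$ is the Toeplitz determinant.

**Lemma 2.2.** *The probability $Q_M(t,R)$ is nonincreasing in $M$. There are $C>0$ and $k\in\mathbb N$, depending only on $(\nu,a;\nu',a')$, such that for all $n\ge2$ and $t,R>0$,*

$$e^{-C(1+s+\sqrt{ns})}\,T_{n-1}\le Q_{2n+1}(t,R)\le e^{C(1+s+\sqrt{ns})}\,T_{n+k}.$$

**Lemma 2.3.** *Let $\tau,\ell>0$ and $u=\tau/(\sqrt2\,\ell)$. Along any sequence with $n\to\infty$, $ns\to\ell^2$ and $n(1-q)\to\tau$,*

$$-\beta(u)\ell^2-2\ell\le\liminf\log T_n\le\limsup\log T_n\le-\beta(u)\ell^2.$$

These lemmas give the main results.

**Theorem 2.4.** *Let $E_N(t,R)$ be the probability that the noncolliding BM started from $\mu_N$ has no particle in $[-R,R]$ at time $t$. There is an absolute constant $C$ such that, for all $\tau,\ell>0$,*

$$\limsup_{N\to\infty}\left|\log E_N\Big(\frac\tau N,\ \ell\sqrt{\frac2N}\Big)+\beta\Big(\frac\tau{\sqrt2\,\ell}\Big)\ell^2\right|\le C(1+\ell).$$

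The mean spacing at the origin is asymptotic to $\pi/\sqrt{2N}$. Hence $\ell=\pi S/4$, and (1.6) and (1.7) follow.

**Theorem 2.5.** *Let $\nu,a>-1$. Let $E_N^{(\nu,a)}(t,R)$ be the probability that the noncolliding BESQ$^{(\nu)}$ started from $\mu_N^{(a)}$ has no particle in $[0,R]$ at time $t$. There is $C=C(\nu,a)$ such that, for all $\tau,\ell>0$,*

$$\limsup_{N\to\infty}\left|\log E_N^{(\nu,a)}\Big(\frac\tau{2N},\ \frac{\ell^2}N\Big)+\beta\Big(\frac\tau{\sqrt2\,\ell}\Big)\frac{\ell^2}2\right|\le C(1+\ell).$$

For example, take an integer $\nu\ge0$ and $a=(\nu-1)/2$. By [17], Theorem 2.5 then gives the tail of the smallest singular value of $\sqrt{1+t}\,Z+i\sqrt t\,Z'$, where $Z$ and $Z'$ are independent $N\times(N+\nu)$ matrices of independent standard real Gaussians.

The transition at $u=1$ has the mechanism found by Gross, Witten and Wadia [11]. In the proof of Lemma 2.3, the optimal arc at the top degree is the whole circle for $u\ge1$ and a proper arc for $u<1$. A space-time interpretation of this mechanism, for a different free-fermion problem, is given in [19].

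## 3 Proofs of Theorems

### 3.1 Proof of Lemma 2.1

Let $\mathbf Y$ consist of independent BMs, or of independent BESQ$^{(\nu)}$ processes. Suppose it starts from $\mathbf x$, whose coordinates are distinct but in any order. Let $F$ be a bounded function of the unlabeled configurations at finitely many times in $[0,T]$. For the corresponding noncolliding process started from $\sum_j\delta_{x_j}$,

$$\mathbb E[F]=\frac1{h(\mathbf x)}\,\mathbf E_{\mathbf x}\Big[F\Big(\sum_j\delta_{Y_j}\Big)h(\mathbf Y(T))\Big]. \tag{3.1}$$

This representation is standard (see [15]). Indeed, the transition density is $h(\mathbf y)\det[p(t,y_j|x_k)]/h(\mathbf x)$, where $p$ is the one-particle density. Integrating an antisymmetric function against the determinant over ordered $\mathbf y$ is the same as integrating it against $\prod_jp(t,y_j|x_j)$ over all $\mathbf y$. The result is antisymmetric in $\mathbf x$, and iteration gives (3.1).

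(i) Write the initial points as $\varepsilon_kr_k$, with $0<r_1<\dots<r_N$ and $\varepsilon_k=\pm1$. Then $\operatorname{sgn}h(\varepsilon\mathbf r)=\prod_k\varepsilon_k^{k-1}$. In (3.1) take $Y_k=\varepsilon_kW_k$, where $\mathbf W$ is a BM started from $\mathbf r$. A function $F$ of the squared configuration then has expectation

$$c\int_{\mathbb W_N}d\mathbf r\,e^{-|\mathbf r|^2/2}\,\mathbf E_{\mathbf r}\Big[F\Big(\sum_k\delta_{W_k^2}\Big)\sum_\varepsilon\Big(\prod_k\varepsilon_k^{k-1}\Big)h(\varepsilon\mathbf W(T))\Big].$$

Multilinearity of the Vandermonde determinant gives the polynomial identity

$$\sum_\varepsilon\Big(\prod_k\varepsilon_k^{k-1}\Big)h(\varepsilon\mathbf z)=\det\big[(1+(-1)^{j+k})z_k^{j-1}\big]=2^Nh(\mathbf z_{\rm o}^2)h(\mathbf z_{\rm e}^2)\prod_{k\text{ even}}z_k.$$

For odd $k$, the process $W_k^2$ is BESQ$^{(-1/2)}$. For even $k$, the weight $W_k(T)/r_k$ cancels, by reflection, all paths which hit zero. It therefore turns $W_k^2$ into BESQ$^{(1/2)}$.

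Now apply (3.1) backwards to each group. We obtain two conditionally independent noncolliding systems, with initial weight

$$e^{-|\mathbf r|^2/2}\,h(\mathbf r_{\rm o}^2)h(\mathbf r_{\rm e}^2)\prod_{k\text{ even}}r_k\;d\mathbf r.$$

In the variables $x_k=r_k^2$ this is (2.1) with $(a,a')=(-\frac12,0)$. Taking $F=1$ fixes the constant.

(ii) Let $\mathbf x\in\mathbb W_{2N}$ list all the initial points, and let $I$ index those of the first copy. The pair $(\mathbf x,I)$ has density proportional to $h(\mathbf x_I)h(\mathbf x_{I^c})\prod_jx_j^ae^{-x_j/2}$. Apply (3.1) to both copies. Its denominators cancel the two Vandermonde factors. The remaining sum over $I$ is evaluated at $\mathbf z=\mathbf Y(T)$ by the polynomial identity [9, 12]

$$\sum_{|I|=N}h(\mathbf z_I)h(\mathbf z_{I^c})=2^Nh(\mathbf z_{\rm o})h(\mathbf z_{\rm e}).$$

To check it, consider the determinant whose $k$th row is $(z_k^j,(-1)^kz_k^j)_{0\le j<N}$. Up to sign, Laplace expansion gives the left side, and taking sums and differences of columns gives the right side. Both sides are positive for increasing $\mathbf z$.

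Applying (3.1) backwards to the odd and even groups completes the proof. ∎

### 3.2 Proof of Lemma 2.2

"Increasing" means nondecreasing for the coordinatewise order. Constants $c>0$ depend only on the indices involved, and not on $n,t,R$.

**Step 1. Two monotonicity properties.**

**(A)** *Let $\mathbf X$ and $\mathbf X'$ solve (1.2), with indices $\lambda\le\lambda'$ and with $n\ge n'$ particles. If $X_j(0)\le X'_j(0)$ for $j\le n'$, they can be coupled so that these inequalities hold at all times.*

Consider solutions driven by the same $B_j$. Stop them when two particles of one system come within distance $\epsilon$, or when some particle exceeds $1/\epsilon$. The particles with $k>n'$ contribute nonpositive drift to $X_j$ for $j\le n'$. For $j,k\le n'$, on the event $X_j>X'_j$,

$$\frac{X_j}{X_j-X_k}-\frac{X'_j}{X'_j-X'_k}=\frac{X'_j(X_k-X'_k)-X'_k(X_j-X'_j)}{(X_j-X_k)(X'_j-X'_k)}\le\epsilon^{-3}(X_k-X'_k)_+.$$

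Since $(\sqrt x-\sqrt{x'})^2\le|x-x'|$, the local time of $X_j-X'_j$ at zero vanishes [21, Section IX.3]. Tanaka's formula and Gronwall's inequality give $\sum_{j\le n'}\mathbb E(X_j-X'_j)_+=0$ for the stopped processes. Now let $\epsilon\downarrow0$. The same argument gives pathwise uniqueness, so by the Yamada–Watanabe theorem both solutions can indeed be built from the same $B_j$.

**(B)** *Under a probability density on $\mathbb W_n$ of the form $\prod_{j<k}(x_k-x_j)^{c_{jk}}\prod_j\psi_j(x_j)$, with $c_{jk}\ge0$, increasing functions are positively correlated.*

This is the FKG inequality for densities [13]. It applies because each factor $(x_k-x_j)^{c_{jk}}\mathbf 1(x_j<x_k)$ is totally positive of order two. In particular, reweighting such a density by an increasing function raises the mean of every bounded increasing function. Reweighting by a decreasing function lowers it.

Let $P_n^\lambda$ be the Markov kernel from $\mathbf X(0)$ to $q\mathbf X(t)$ for the $n$-particle noncolliding BESQ$^{(\lambda)}$. Put

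$$A=\{x_1>s\},\qquad U_n^\lambda=P_n^\lambda\mathbf 1_A.$$

By (A), $P_n^\lambda f(\mathbf x)$ is increasing in both $\mathbf x$ and $\lambda$ whenever $f$ is bounded and increasing. Moreover,

$$U_{n+1}^\lambda(x_1,\dots,x_{n+1})\le U_n^\lambda(x_1,\dots,x_n). \tag{3.2}$$

We have $Q_M=\int U^\nu(\mathbf x_{\rm o})U^{\nu'}(\mathbf x_{\rm e})\pi_M(\mathbf x)\,d\mathbf x$. Integrating $x_{M+1}$ out of $\pi_{M+1}$ leaves $\pi_M$ times a decreasing function. Thus (3.2) and (B) give $Q_{M+1}\le Q_M$.

**Step 2. A two-time probability.** Let $m_n^\lambda$ be the probability measure on $\mathbb W_n$ with density proportional to $h(\mathbf x)^2\prod_jx_j^\lambda e^{-x_j}$. Write $\langle\cdot,\cdot\rangle_\lambda$ for its inner product.

The kernel $P_1^\lambda$ is reversible for $m_1^\lambda$, and it acts on Laguerre polynomials by $P_1^\lambda L_k^\lambda=q^kL_k^\lambda$. This is the Hille–Hardy formula. Consequently $P_n^\lambda$ is self-adjoint in $L^2(m_n^\lambda)$. By (3.1) it has the complete orthogonal system of eigenfunctions

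$$\Phi_{\mathbf k}^\lambda(\mathbf x)=\frac{\det[L_{k_i}^\lambda(x_j)]}{h(\mathbf x)},\qquad 0\le k_1<\dots<k_n,$$

with eigenvalues $q^{\sum_ik_i-n(n-1)/2}$. Define

$$G_n^\lambda=\langle U_n^\lambda,U_n^\lambda\rangle_\lambda=\langle(P_n^\lambda)^2\mathbf 1_A,\mathbf 1_A\rangle_\lambda.$$

By (B), $m_n^\lambda$ is stochastically increasing in $\lambda$. Together with (A), this shows that $G_n^\lambda$ is increasing in $\lambda$.

We claim that

$$G_n^0=T_n. \tag{3.3}$$

The polynomials $L_k=L_k^0$ are orthonormal for $e^{-x}dx$. By Andréief's identity, the coefficient of $\mathbf 1_A$ along the normalized $\Phi_{\mathbf k}^0$ is, up to sign,

$$\det\Big[\int_s^\infty L_j(x)L_{k_i}(x)e^{-x}dx\Big]_{0\le j<n,\ 1\le i\le n}.$$

Replacing $L_j(x)$ by $L_j(x-s)$ is a unitriangular row operation.

Define $c_j$ by $\sum_{j\ge0}c_jz^j=e^{-sz/(1-z)}$, and put $c_j=0$ for $j<0$. The Laguerre generating function gives $L_k(x+s)=\sum_jc_{k-j}L_j(x)$. So the coefficient above equals $e^{-ns}\det[c_{k_i-j}]$. Parseval's identity and the Cauchy–Binet formula now yield

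$$G_n^0=e^{-2ns}\det\Big[\sum_{k\ge0}q^{k-j}c_{k-j}\,q^{k-j'}c_{k-j'}\Big]_{j,j'=0}^{n-1}.$$

This is a Toeplitz determinant. Its symbol is $|e^{-sz/(1-z)}|^2$ at $z=qe^{i\theta}$, which equals $e^{s-V(\theta)}$. This proves (3.3).

**Step 3. Adding a particle.** Let $0<w_1<\dots<w_n$, $\lambda>-1$ and $b>0$. Take independent variables $\gamma_0,\dots,\gamma_n$, where $\gamma_0$ has density $x^\lambda e^{-x}/\Gamma(\lambda+1)$ and the others are standard exponentials. The equation

$$\frac{\gamma_0}y+\sum_{j=1}^n\frac{\gamma_j}{y-w_j}=\frac1b \tag{3.4}$$

has roots $0<y_1<w_1<y_2<\dots<w_n<y_{n+1}$. Their density is the Dixon–Anderson type kernel [10]

$$\Lambda^{\lambda,b}(\mathbf w,\mathbf y)=\frac{b^{-n-\lambda-1}}{\Gamma(\lambda+1)}\,\frac{h(\mathbf y)\prod_jy_j^\lambda}{h(\mathbf w)\prod_jw_j^{\lambda+1}}\,e^{-(\sum y_j-\sum w_j)/b}. \tag{3.5}$$

Indeed, $b\gamma_0=\prod y_j/\prod w_j$ and $b\sum_{j\ge0}\gamma_j=\sum y_j-\sum w_j$. By Cauchy's determinant, the Jacobian is $b^{-n-1}h(\mathbf y)/(h(\mathbf w)\prod w_j)$.

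The left side of (3.4) decreases on each interval between its poles, and also beyond the last pole. Hence every root increases with $\gamma_0$ and with $b$. So $\Lambda^{\lambda,b}(\mathbf w,\cdot)$ is stochastically increasing in $\lambda$ and in $b$.

Write $\Lambda=\Lambda^{\lambda,1}$. We need the intertwining relation (compare [1])

$$\Lambda P_{n+1}^\lambda=P_n^{\lambda+1}\Lambda. \tag{3.6}$$

Under $m_n^{\lambda+1}(d\mathbf w)\Lambda(\mathbf w,\mathbf y)d\mathbf y$, the joint density is proportional to $h(\mathbf w)h(\mathbf y)\prod_jy_j^\lambda e^{-y_j}$ on the interlacing set. The integral of $h(\mathbf w)$ over $y_j<w_j<y_{j+1}$ is $h(\mathbf y)/n!$, so $\mathbf y$ has law $m_{n+1}^\lambda$. Thus $\Lambda$ is a contraction from $L^2(m_{n+1}^\lambda)$ to $L^2(m_n^{\lambda+1})$, with adjoint

$$\Lambda^*f(\mathbf y)=\frac{n!}{h(\mathbf y)}\int_{y_j<w_j<y_{j+1}}h(\mathbf w)f(\mathbf w)\,d\mathbf w.$$

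Since $(L_{k+1}^\lambda)'=-L_k^{\lambda+1}$, the adjoint sends $\Phi_{\mathbf k}^{\lambda+1}$ to a multiple of $\Phi^\lambda_{(0,k_1+1,\dots,k_n+1)}$. These two functions have the same eigenvalue. Taking adjoints proves (3.6).

**Step 4. The cost of keeping the gap.** Put $\phi_\lambda=\Lambda^{\lambda,1}\mathbf 1_A$. By (3.4),

$$\phi_\lambda(\mathbf w)=\mathbf 1_A(\mathbf w)\,\mathbb P\Big(\gamma_0>s+\sum_{j=1}^n\frac{s\gamma_j}{w_j-s}\Big).$$

In particular, $\phi_\lambda$ is increasing. We show that, for $\alpha,\lambda>-1$ and every bounded increasing $f\ge0$,

$$\langle f,\phi_\lambda\rangle_\alpha\ge\delta_n\langle f,\mathbf 1_A\rangle_\alpha,\qquad\delta_n=c\,e^{-2s-4\sqrt{ns}}. \tag{3.7}$$

We have $\mathbb P(\gamma_0>z)\ge ce^{-2z}$ for all $z\ge0$. With $v_j=w_j-s$, averaging over the exponentials gives

$$\phi_\lambda(\mathbf w)\ge ce^{-2s}\,\mathbf 1_A(\mathbf w)\,\psi(\mathbf v),\qquad\psi(\mathbf v)=\prod_j\frac{v_j}{v_j+2s}.$$

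Under $m_n^\alpha(\cdot\,|A)$, the density of $\mathbf v$ is proportional to $h(\mathbf v)^2\prod_j(v_j+s)^\alpha e^{-v_j}$. This is an increasing reweighting of $m_n^{\alpha'}$, where $\alpha'=\min(\alpha,0)$. Two applications of (B) give

$$\langle f,\phi_\lambda\rangle_\alpha\ge ce^{-2s}\,\langle f,\mathbf 1_A\rangle_\alpha\int\psi\,dm_n^{\alpha'}.$$

To evaluate the last integral, expand $\prod_j(v_j+2s)^{-1}$ in partial fractions and use Heine's formula for orthogonal polynomials. Up to a factor independent of $s$, the result is

$$\int_0^\infty\frac{L_{n-1}^{\alpha'+1}(v)\,v^{\alpha'+1}e^{-v}}{v+2s}\,dv.$$

Insert the Rodrigues formula and integrate by parts $n-1$ times. Fixing the factor by letting $s\downarrow0$, we find

$$\int\psi\,dm_n^{\alpha'}=\int_0^\infty\Big(\frac v{v+2s}\Big)^n\frac{v^{\alpha'}e^{-v}}{\Gamma(\alpha'+1)}\,dv.$$

For $v>\sqrt{ns}$, the first factor is at least $e^{-2\sqrt{ns}}$. This range has gamma probability at least $ce^{-2\sqrt{ns}}$. This proves (3.7).

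Now apply (3.7) with $\alpha=\lambda+1$ and $f=(P_n^{\lambda+1})^2\mathbf 1_A$. By (3.6) and the Cauchy–Schwarz inequality,

$$\delta_nG_n^{\lambda+1}\le\langle U_n^{\lambda+1},P_n^{\lambda+1}\phi_\lambda\rangle_{\lambda+1}=\langle U_n^{\lambda+1},\Lambda U_{n+1}^\lambda\rangle_{\lambda+1}\le\big(G_n^{\lambda+1}G_{n+1}^\lambda\big)^{1/2}.$$

Hence

$$\delta_n^2\,G_n^{\lambda+1}\le G_{n+1}^\lambda. \tag{3.8}$$

**Step 5. Conclusion.** Let $\alpha=a+a'+1>-1$. Comparing (2.1) with (3.5), we see that under $\pi_{2n+1}$ the vector $\mathbf w=\mathbf x_{\rm e}$ has law $m_n^\alpha$. Given $\mathbf w$, the vector $\mathbf y=\mathbf x_{\rm o}$ has density $\Lambda^{a,2}(\mathbf w,\cdot)$. Therefore

$$Q_{2n+1}=\langle U_n^{\nu'},\Lambda^{a,2}U_{n+1}^\nu\rangle_\alpha.$$

For the upper bound, choose a positive integer $k\ge\max(\nu,\nu',\alpha)$. Since $y_j<w_j$ for $j\le n$, (3.2) gives $\Lambda^{a,2}U_{n+1}^\nu\le U_n^\nu$. Monotonicity in the indices, followed by $k$ applications of (3.8), yields

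$$Q_{2n+1}\le G_n^k\le(\delta_n\delta_{n+1}\cdots\delta_{n+k-1})^{-2}\,G_{n+k}^0.$$

For the lower bound, let $\lambda=\min(\nu,\nu',a,\alpha)$. By Steps 1 and 3, almost everywhere,

$$\Lambda^{a,2}U_{n+1}^\nu\ge\Lambda^{\lambda,1}U_{n+1}^\lambda=P_n^{\lambda+1}\phi_\lambda\ge P_n^\lambda\phi_\lambda.$$

The product $U_n^\lambda\cdot P_n^\lambda\phi_\lambda$ is increasing, so its mean under $m_n^\alpha$ is at least its mean under $m_n^\lambda$. Using (3.7), (3.8) and $\lambda+1>0$, we obtain

$$Q_{2n+1}\ge\langle(P_n^\lambda)^2\mathbf 1_A,\phi_\lambda\rangle_\lambda\ge\delta_nG_n^\lambda\ge\delta_n\delta_{n-1}^2G_{n-1}^{\lambda+1}\ge\delta_n\delta_{n-1}^2G_{n-1}^0.$$

The lemma now follows from (3.3). ∎

### 3.3 Proof of Lemma 2.3

For $r>0$, let

$$e(r)=\min_{g\ge0}\Big[\frac{rg^2}4+\frac{\tau\ell^2}{\sqrt{\tau^2+g^2}}\Big].$$

The minimizer $g(r)$ is nonincreasing and is given by

$$g(r)^2=\big((2\tau\ell^2/r)^{2/3}-\tau^2\big)_+=\tau^2\big((u^2r)^{-2/3}-1\big)_+.$$

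We have $e(0+)=0$ and $e'(r)=g(r)^2/4$. Direct integration, separately for $u\le1$ and $u\ge1$, gives

$$\int_0^1e(r)\,dr=\frac14\int_0^1(1-r)g(r)^2\,dr=(\beta(u)-1)\ell^2. \tag{3.9}$$

Also, $g(r)\le\tau(u^2r)^{-1/3}\mathbf 1(r<u^{-2})$, so

$$\int_0^1g(r)\,dr\le\frac{3\ell}{\sqrt2}\min(u^{1/3},u^{-1})\le3\ell. \tag{3.10}$$

Since $\log T_n=-ns+\log D_n(e^{-V})$, it suffices to compare $-\log D_n(e^{-V})$ with (3.9). The lower bound below uses the Mhaskar–Saff functional [22]. The test function in the upper bound is suggested by the decomposition of Buyarov and Rakhmanov [3].

**Lower bound.** We have $D_n(e^{-V})=\prod_{k=0}^{n-1}\eta_k$, where $\eta_k$ is the minimum of $\int_0^{2\pi}|p(e^{i\theta})|^2e^{-V(\theta)}\frac{d\theta}{2\pi}$ over monic polynomials $p$ of degree $k$.

For $0\le v<1$, let $\omega$ be the equilibrium measure of the arc $\{e^{i\theta}:0\le\theta\le2\pi,\ \sin(\theta/2)\ge v\}$. It is the law of $\theta$ when

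$$\cos(\theta/2)=\sqrt{1-v^2}\cos\varphi,\qquad\varphi\text{ uniform on }(0,\pi).$$

The arc has capacity $\sqrt{1-v^2}$. By Frostman's theorem [22], every monic $p$ of degree $k$ satisfies $\int\log|p|^2d\omega\ge k\log(1-v^2)$.

The density of $\omega$ with respect to $d\theta/2\pi$ is $\sigma=\sin(\theta/2)/(\sqrt{1-v^2}\sin\varphi)$. Elementary integrals in $\varphi$ give

$$\int V\,d\omega=\frac{s(1-q)}{\sqrt{(1-q)^2+4qv^2}},\qquad\int\log\sigma\,d\omega=\frac12\log\frac{1+v}{1-v}.$$

Restrict the integral defining $\eta_k$ to the arc, and apply Jensen's inequality with respect to $\omega$. This gives

$$\log\eta_k\ge k\log(1-v^2)-\frac{s(1-q)}{\sqrt{(1-q)^2+4qv^2}}-\frac12\log\frac{1+v}{1-v}.$$

Fix $K>0$ and put $g_K=\min(g,K)$, with $g_K(0)=K$. Choose $v=g_K(k/n)/(2n)$ and sum over $k$. The Riemann sums converge, and

$$\liminf\log D_n(e^{-V})\ge-\int_0^1\Big[\frac{rg_K^2}4+\frac{\tau\ell^2}{\sqrt{\tau^2+g_K^2}}+\frac{g_K}2\Big]dr.$$

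Let $K\to\infty$. By dominated convergence, (3.9) and (3.10), the limit of the right side is at least $-(\beta(u)-1)\ell^2-2\ell$.

**Upper bound.** We use the strong Szegő theorem in its monotone form [24, Chapters 2 and 6]. If $f$ is real and continuous on the circle, with Fourier coefficients $\hat f_k$, then for every $n$

$$\log D_n(e^{-f})\le-n\hat f_0+\sum_{k\ge1}k|\hat f_k|^2. \tag{3.11}$$

The substitution $z=(2\tau\ell^2/r)^{1/3}/\sqrt{\tau^2+x^2}$ shows that

$$\int_0^\infty\sqrt{(g(r)^2-x^2)_+}\,dr=\frac{6\tau\ell^2}{\tau^2+x^2}\int_1^\infty\frac{\sqrt{z^2-1}}{z^4}\,dz=\frac{2\tau\ell^2}{\tau^2+x^2}.$$

For $0<\epsilon<1$, define the continuous, compactly supported function

$$f_\epsilon(x)=(1-\epsilon)\int_\epsilon^1\sqrt{(g(r)^2-x^2)_+}\,dr.$$

For all large $n$ and all $|\theta|\le\pi$,

$$V(\theta)\ge\frac{s(1-q^2)}{(1-q)^2+\theta^2}\ge(1-\epsilon)\frac{2\tau\ell^2}{\tau^2+n^2\theta^2}\ge f_\epsilon(n\theta).$$

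A Toeplitz determinant increases with its positive symbol. So $\log D_n(e^{-V})$ is at most the right side of (3.11) for $f(\theta)=f_\epsilon(n\theta)$.

For large $n$, the Fourier coefficients of this $f$ are $\hat f_k=n^{-1}H(k/n)$, where

$$H(p)=(1-\epsilon)\int_\epsilon^1\frac{g(r)J_1(g(r)p)}{2p}\,dr,\qquad H(0)=\frac{1-\epsilon}4\int_\epsilon^1g(r)^2dr,$$

and $J_1$ is the Bessel function. The function $H$ is continuous and is $O(p^{-3/2})$ at infinity. Hence the right side of (3.11) tends to $-H(0)+\int_0^\infty pH(p)^2dp$.

The Weber–Schafheitlin formula states that

$$\int_0^\infty J_1(gp)J_1(g'p)\,\frac{dp}p=\frac{g'}{2g},\qquad 0<g'\le g.$$

Using it, and then letting $\epsilon\downarrow0$, we obtain

$$\limsup\log D_n(e^{-V})\le-\frac14\int_0^1g(r)^2dr+\frac18\int_0^1\!\!\int_0^1\min\big(g(r),g(r')\big)^2dr\,dr'.$$

Since $g$ is nonincreasing, the right side equals $-\frac14\int_0^1(1-r)g(r)^2dr$. By (3.9), this is $-(\beta(u)-1)\ell^2$. ∎

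### 3.4 Proofs of Theorems 2.4 and 2.5

Consider any paired process, and take $t=\tau/M$ and $R=2\ell^2/M$. If $n=M/2+O(1)$, the quantities (2.2) satisfy

$$s\to0,\qquad ns\to\ell^2,\qquad n(1-q)\to\tau.$$

For odd $M$, apply Lemmas 2.2 and 2.3 directly. For even $M$, first use $Q_{M+1}\le Q_M\le Q_{M-1}$. We obtain

$$\limsup_{M\to\infty}\left|\log Q_M\Big(\frac\tau M,\frac{2\ell^2}M\Big)+\beta\Big(\frac\tau{\sqrt2\,\ell}\Big)\ell^2\right|\le C(1+\ell), \tag{3.12}$$

where $C$ depends only on the four parameters.

By Lemma 2.1(i), $E_N(t,R)=Q_N(t,R^2)$ for the parameters $(-\frac12,-\frac12;\frac12,0)$. So (3.12) with $M=N$ is Theorem 2.4.

By Lemma 2.1(ii), $E_N^{(\nu,a)}(t,R)^2=Q_{2N}(t,R)$ for the parameters $(\nu,a;\nu,a)$. So (3.12) with $M=2N$ gives Theorem 2.5. ∎
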